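# On the Minimax Regret of Multi-task Bandits with Arbitrary Global and Local Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a bandit algorithm can gain from a structure shared by its tasks. There are $X$ stochastic tasks with $K$ arms, interleaved in any order fixed in advance. A structure is any set $\Pi$ of maps from tasks to arms, and nothing is assumed about the mean rewards. We ask for small regret against every $\pi\in\Pi$ on every group of tasks that receives at most $T$ rounds. For every $\Pi$ and $T$, the minimax regret is $\min\{T,\sqrt{D(\Pi)T}\}$ up to a factor $O(\ln K\,\ln^{3/2}T)$, where $D(\Pi)$ is the value of a noiseless guessing game. The algorithm attaining it, RELAY, also accepts black-box learners as arms. For any dictionary of representations, the complexity is the sum of a global term and a local term. In the model of Russo and Proutiere, with $G$ representations and $H\ge2$ predictors, the ordinary minimax regret is $\tilde\Theta(\min\{T,\sqrt{H(G+X)T}\})$, whether or not the tasks share an optimal representation.

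## 1 Introduction

Representation learning promises that what is common to many tasks has to be learned only once. Russo and Proutiere (2022) gave this promise a precise form for bandits. Their arms are pairs of a representation and a predictor, and one representation is optimal in every task. The rewards of different tasks are otherwise unrelated, so samples cannot be pooled. They showed that the cost of identifying the best arms nevertheless scales as $H(G+X)$ instead of $GHX$.

That result holds as the error probability tends to zero, for a learner that chooses its tasks, and for one structure that the instance must satisfy exactly. It raises a general question. *If we only know how good arms are related across tasks, how much is that knowledge worth?*

We answer this question for every structure $\Pi$ and every horizon. The answer is the number $D(\Pi)$ of wrong guesses needed in a game without rewards or noise. The proof consists of two reductions. Every bandit algorithm yields a guessing strategy (Theorem 1), and every guessing strategy yields a bandit algorithm (Theorem 2). Together they lose only logarithms of $K$ and $T$. The second reduction needs no gaps, no task diversity and no control over the order of the tasks. It also applies when a representation is a feature map or a reinforcement learning method, two directions raised by Russo and Proutiere.

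**Related work.** Standard methods do not give the additive scaling. In the model above, treating tasks separately gives regret of order $\sqrt{GHXT}$. So do Exp4 (Auer et al., 2002) and corralling within each task (Agarwal et al., 2017), up to logarithms.

Particular structures have been studied separately. For low-rank linear bandits, see Hu et al. (2021), Yang et al. (2022) and Duong et al. (2026). For small sets of optimal arms, see Azizi et al. (2022) and Khodak et al. (2023). For general classes, the bandit Littlestone dimension determines learnability in online classification (Raman et al., 2024), but it does not determine the optimal randomized mistake bound (Filmus et al., 2024). We know of no earlier characterization of multi-task regret for arbitrary structures.

Guarantees for every group of users come from collaborative learning. Awerbuch et al. (2005) treat noiseless preferences, Awerbuch and Kleinberg (2005) treat coalitions with equal expected rewards, and Christiano (2016) treats full information. Passing recommended arms between bandits appears in the first two of these works and in Chawla et al. (2023).

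We also borrow ranks as a measure of guessing effort (Massey, 1994), testing at several accuracies (Li et al., 2018), and the reuse of past plays as a mixed arm (Zhu and Nowak, 2020). The main new step is Lemma 3, which lets a sequential guessing strategy serve tasks that run concurrently.

## 2 Model and assumptions

**Model.** There are a set $\mathcal X$ of $X$ tasks and a set $\mathcal F$ of decisions. In round $t$ the learner sees a task $x_t$, plays $f_t\in\mathcal F$ and receives an observation. Given the past, the law of the observation depends only on $(x_t,f_t)$. The observation includes a reward in $[0,1]$ with mean $\mu(x_t,f_t)$.

The task sequence is finite, unknown and fixed before play. An *instance* consists of this sequence and the observation laws. An integer $T\ge2$ is known to the learner.

**Arms and structure.** There is a set $\mathcal A$ of $K\ge2$ arms. In the *basic model*, $\mathcal F=\mathcal A$ and the value of an arm is $v(x,a)=\mu(x,a)$.

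In the *black-box model*, each arm is a single-task algorithm. Started afresh with a horizon $m$, it chooses decisions $f_1,\dots,f_m$ from its own observations. Given a known $B\ge0$, its value $v(x,a)$ is the largest $v\in[0,1]$ such that
$$
\mathbb E\sum_{k=1}^m\big(v-\mu(x,f_k)\big)_+\le\sqrt{Bm}\qquad\text{for all }m\le T. \tag{1}
$$
Thus an algorithm that searches a set of predictors with regret at most $\sqrt{Bm}$ is worth at least its best predictor. Since $v=0$ always satisfies (1), the definition assumes nothing about the algorithms. The basic model is the case of constant algorithms and $B=0$.

A *policy* is a map $\pi:\mathcal X\to\mathcal A$. A *structure* is a known nonempty set $\Pi$ of policies.

**Regret.** For $S\subseteq\mathcal X$, let $n(S)$ be the number of rounds with $x_t\in S$, and let
$$
R(S,\pi)=\mathbb E\sum_{t:\,x_t\in S}\big(v(x_t,\pi(x_t))-\mu(x_t,f_t)\big).
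$$
The learner is told neither $S$ nor $\pi$. In the basic model we study two minimax values.

- The *group regret* $\mathfrak R_T(\Pi)$ is the infimum over algorithms of the supremum of $R(S,\pi)$. The supremum is over all instances, all $\pi\in\Pi$ and all $S$ with $n(S)\le T$.
- The *realizable regret* $\mathfrak R^\circ_T(\Pi)$ restricts the supremum to $S=\mathcal X$ and to instances in which $\pi$ is optimal in every task.

The ordinary minimax regret against the best policy in $\Pi$ lies between the two. A bound on the group regret also protects tasks that fit the structure from any number of tasks that do not.

Below, $C$ denotes an absolute constant that may change from line to line.

## 3 Regret lower bound and the RELAY algorithm

### 3.1 Regret lower bound

When a new task arrives, an algorithm must in effect examine its arms in some order. It pays for each arm that it examines before the best one. Earlier tasks can improve this order, but they can also mislead. The following game isolates this difficulty.

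A *list* is a sequence $\sigma=((x_1,a_1),\dots,(x_n,a_n))$ of *reports* in $\mathcal X\times\mathcal A$ with distinct tasks. A *ranking rule* $\rho$ assigns a bijection $\rho(\cdot\mid\sigma,x):\mathcal A\to\{1,\dots,K\}$ to each list $\sigma$ and each task $x$ not in it. Define
$$
c_\rho(\pi)=\max_\sigma\sum_{i:\,a_i=\pi(x_i)}\big(\rho(a_i\mid\sigma_{<i},x_i)-1\big),
\qquad
D(\Pi)=\min_\rho\max_{\pi\in\Pi}c_\rho(\pi).
$$
The rule pays for its wrong guesses only on reports that agree with $\pi$, and it is never told which reports these are. Define $D^\circ(\Pi)\le D(\Pi)$ in the same way, using only lists in which every report agrees with $\pi$.

For example, let $\Pi$ consist of the $K$ constant policies. Use the move-to-front rule (Bentley et al., 1986), which ranks arms by how recently they were reported. The first report of an arm costs less than $K$. Each later one costs at most the number of intervening reports. Hence $D(\Pi)\le K+X$.

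**Theorem 1.** *For every structure $\Pi$ and every $T$,*
$$
\mathfrak R_T(\Pi)\ge\tfrac1{64}\min\big\{T,\sqrt{D(\Pi)T}\big\},\qquad
\mathfrak R^\circ_T(\Pi)\ge\tfrac1{64}\min\big\{T,\sqrt{D^\circ(\Pi)T}\big\}.
$$
*Both bounds hold already for Bernoulli tasks with unique best arms that arrive one after another.*

All proofs are in the appendices. We next evaluate the game for structures with a global and a local part.

A *dictionary* is a set of $G\ge2$ representations, where a representation $g$ assigns a nonempty set $g(x)\subseteq\mathcal A$ to each task. These sets may overlap and have different sizes. The associated structure contains the policies $\pi$ for which some $g$ satisfies $\pi(x)\in g(x)$ for all $x$. Put
$$
U=\max_x\Big|\bigcup_g g(x)\Big|,\qquad L=\max_g\sum_x|g(x)|.
$$

**Proposition 1.** *Every dictionary satisfies $\max\{U-1,\,L-X\}\le D^\circ\le D\le3(U\ln G+L)$.*

A local part can also be added to any structure. For $H\ge2$, let $\Pi\otimes H$ be the structure on $\mathcal A\times[H]$ that consists of all maps $x\mapsto(\pi(x),h_x)$ with $\pi\in\Pi$ and arbitrary $h_x\in[H]$.

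**Proposition 2.** *Every structure satisfies $\frac14H(D(\Pi)+X)\le D(\Pi\otimes H)\le H(D(\Pi)+X)$.*

**Differences with learning from correct labels.** One might expect misleading reports to be irrelevant when a policy in $\Pi$ is optimal in every task. This is false, because a task may have other arms that are equally good.

**Proposition 3.** *For infinitely many $T$ there is a structure with $K\le T$, $X\le T$ and $D^\circ=O(T^{3/4}\ln T)$ for which $\mathfrak R^\circ_T\ge3T/4$.*

So $D$ cannot be replaced by $D^\circ$ in the upper bounds below, even for realizable instances.

### 3.2 Algorithm

RELAY takes a ranking rule $\rho$, an accuracy $\varepsilon=2^{-s}$ with integer $s\ge0$, and an initial decision $f_0(x)$ for each task. Its constants are
$$
\lambda=\lceil B+\ln(2T^2)\rceil,\quad \Lambda=\sum_{k=1}^K\frac1k,\quad \alpha=\frac1{16\Lambda},\quad\theta=1+\frac\alpha2,\quad\eta=\frac{\varepsilon}{512\lambda}.
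$$
Each task keeps an *incumbent*, which is a distribution over decisions, and a ranking of the arms. It divides its own rounds into phases $j=0,1,\dots$ of lengths $n_j=\lfloor\theta^j\rfloor$, and it pauses whenever another task is being played.

*(i) Sampling rule.* A *challenger* is drawn by choosing the arm of rank $u$ with probability $1/(\Lambda u)$.

*(ii) Testing rule.* A *duel of accuracy $\Delta$* has parameters $m=128\lambda/\Delta^2$ and $b=\Delta m/8$. The challenger is started afresh with horizon $m$. The duel lasts at most $m$ pairs of rounds. In each pair the challenger plays first, and then a decision drawn from the incumbent is played.

Let $W_k$ be the challenger's total reward minus the incumbent's after $k$ pairs. The challenger loses as soon as $W_k\le-4b$. If it completes $m$ pairs, it wins exactly when $W_m\ge4b$. After a win, the uniform distribution over its $m$ decisions becomes the incumbent.

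*(iii) Reporting rule.* The tasks share one list $\sigma_j$ for each phase index $j$. All lists start empty. A task reads and extends $\sigma_j$ immediately after the last round of its phase $j$.

> **Algorithm 1: RELAY$(\rho,\varepsilon,f_0)$, as run by task $x$**
>
> Set the incumbent to $f_0(x)$ and the ranking to $\rho(\cdot\mid\emptyset,x)$. For $j=0,1,\dots$:
>
> 1. For $\Delta=1,\frac12,\dots,\varepsilon$ in this order, run $\lfloor\eta\Delta n_j\rfloor$ duels of accuracy $\Delta$, each with a newly drawn challenger. After the first win, skip all remaining duels of the phase.
> 2. Play the incumbent until the phase has lasted $n_j$ rounds.
> 3. Set the ranking to $\rho(\cdot\mid\sigma_j,x)$.
> 4. If a challenger $a$ won in this phase, append $(x,a)$ to $\sigma_j$.

The duels always fit within the phase (Appendix B.1).

### 3.3 Regret analysis

**Theorem 2.** *Consider any instance of either model, any policy $\pi$ and any $S$ with $n(S)\le T$. Let $X_0$ be the number of $x\in S$ with $\mu(x,f_0(x))<v(x,\pi(x))$. Then RELAY satisfies*
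$$
R(S,\pi)\le(s+2)\,\varepsilon\,n(S)+C\lambda\Lambda^2\ln T\;\frac{c_\rho(\pi)+X_0}{\varepsilon}+1 .
$$

The difficulty is that rankings become outdated. A task explores with the ranking it read at the start of a phase, while $c_\rho(\pi)$ controls the ranking at the end. Arbitrarily many reports may arrive in between, and $\rho$ need not be stable.

Let $u_j$ be the rank of $\pi(x)$ during phase $j$. Unless the task improves by other means, it reports $\pi(x)$ at a rate proportional to $1/u_j$. That report costs about $u_{j+1}$ in the game. A task can therefore fail cheaply only when $u_{j+1}/u_j$ is small, and then its ranking has improved. The proof makes this precise with a potential that multiplies the task's regret per phase by $u_j^\alpha$.

Tuning $\varepsilon$ gives the main result.

**Corollary 1.** *For every structure $\Pi$ and every $T\ge2$,*
$$
\tfrac1{64}\min\big\{T,\sqrt{D(\Pi)T}\big\}\;\le\;\mathfrak R_T(\Pi)\;\le\;C\ln K\,(\ln T)^{3/2}\min\big\{T,\sqrt{D(\Pi)T}\big\}.
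$$

**Corollary 2.** *In the black-box model, RELAY can be tuned so that, for all $\pi\in\Pi$ and all $S$ with $n(S)\le T$,*
$$
R(S,\pi)\le C\ln K\,\ln T\,\sqrt{(B+\ln T)(D(\Pi)+X)\,T}.
$$
*Conversely, for every $\Pi$ and $H\ge2$ there are black-box arms with $B=O(H)$ for which every algorithm has worst-case group regret at least $\frac1{128}\min\{T,\sqrt{H(D(\Pi)+X)T}\}$.*

## 4 Applications

**Dictionaries.** For dictionaries, the realizable, ordinary and group regrets agree up to logarithms.

**Corollary 3.** *If $|g(x)|\ge2$ for all $g$ and $x$, then*
$$
\tfrac1{128}\min\big\{T,\sqrt{(U+L)T}\big\}\le\mathfrak R^\circ_T\le\mathfrak R_T\le C\ln K\,(\ln T)^{3/2}\sqrt{(U\ln G+L)T}.
$$

The model of Russo and Proutiere is the dictionary $g(x)=\{g\}\times[H]$, with $U=GH$ and $L=HX$. For $H\ge2$ and $T\ge H(G+X)$, its minimax regret is therefore
$$
\tilde\Theta\big(\sqrt{H(G+X)T}\big).
$$
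The lower bound uses only instances that satisfy their assumption of a common optimal representation. The upper bound holds for all instances. The ranking rule behind Proposition 1 takes time polynomial in $G$ and $K$ per report.

**Sample complexity.** In the basic model, suppose that tasks are drawn independently from an unknown distribution. Run RELAY for $T$ rounds and return the randomized task-to-arm rule that it held before a uniformly chosen round. That rule is independent of the task drawn in that round. Its expected shortfall from any $\pi\in\Pi$, averaged over tasks, thus equals the expected regret divided by $T$.

Hence $\tilde O(D(\Pi)/\xi^2)$ samples suffice for shortfall $\xi$. In the model of Russo and Proutiere this is $\tilde O(H(G+X)/\xi^2)$, a finite-sample counterpart of their scaling with no dependence on gaps.

**Feature maps and reinforcement learning.** Suppose that each of $G$ representations comes with its own learner. Apply Corollary 2 to the constant policies, using move-to-front. The regret against any one representation is $\tilde O(\sqrt{(B+1)(G+X)T})$. Once $X\ge G$, this matches, up to logarithms, the guarantee $\sqrt{BXT}$ available when the right learner is known and $B\ge1$.

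For bounded $d$-dimensional feature maps and parameters, the algorithm of Abbasi-Yadkori et al. (2011) gives $B=\tilde O(d^2)$ on the tasks where the map is well specified. Nothing is required of the other maps or tasks. For episodic Markov decision processes, a round is an episode, a decision is a control policy, and the reward is the normalized return.

## 5 Conclusion

Up to logarithms, the group regret of any structure is determined by how well its arms can be guessed from unreliable reports. For dictionaries of representations, the same quantity determines the ordinary regret, and the global and local costs add.

The results have limits. The task order must not react to the learner, and an optimal ranking rule for a general structure may be hard to compute. For general $\Pi$, the ordinary regret is only located between the bounds given by $D^\circ$ and $D$. Proposition 3 shows that the first can be too small. The second can be too large: two constant policies have $D\ge X/2$ (Appendix B.5), while Exp3 has ordinary regret $O(\sqrt T)$ against them.

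## Appendix A: Lower bound

### A.1 Proof of Theorem 1

Fix an integer $m\ge1$ and let $\Delta=1/(8\sqrt m)$. A task of *type $a$* has Bernoulli rewards, with mean $\frac12+\Delta$ for arm $a$ and $\frac12$ for the other arms. The following lemma uses the change of measure of Auer et al. (2002).

**Lemma 1.** *For every randomized single-task algorithm there is a ranking of the arms with the following property. If $a$ has rank $u$ and $\ell\le\lfloor u/2\rfloor$ is a nonnegative integer, then the expected regret in the first $\ell m$ rounds of a task of type $a$ is at least $\ell\sqrt m/32$.*

*Proof.* Let $N_a(n)$ count the pulls of $a$ in the first $n$ rounds. Write $\mathbb E_a$ for expectation under type $a$, and $\mathbb E_0$ for expectation when all means are $\frac12$. Let $k(a)$ be the least integer $k\ge1$ with $\mathbb E_aN_a(km)\ge\frac34km$, or $\infty$ if there is none.

Suppose that $n=k(a)m$ is finite. We claim that $\mathbb E_0N_a(n)>m/2$. Otherwise, the divergence between the two laws of the first $n$ rounds is
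$$
\mathbb E_0N_a(n)\,\mathrm{kl}\big(\tfrac12,\tfrac12+\Delta\big)\le\tfrac m2\cdot4\Delta^2=\tfrac1{32}.
$$
By Pinsker's inequality their total variation distance is at most $\frac18$. Then $\mathbb E_aN_a(n)\le\frac m2+\frac n8<\frac34n$, a contradiction.

For each $k\ge1$ we have $\sum_a\mathbb E_0N_a(km)=km$. By the claim, fewer than $2k$ arms satisfy $k(a)\le k$. Rank the arms by increasing $k(a)$. The arm of rank $u$ then has $k(a)>u/2$. For $1\le\ell\le\lfloor u/2\rfloor$, the minimality of $k(a)$ gives regret at least $\Delta\ell m/4=\ell\sqrt m/32$. ∎

Fix a multi-task algorithm. If it stops after some round, extend it arbitrarily. We may assume that $D=D(\Pi)\ge1$. Set $M=\min\{T,\lceil D/2\rceil\}$ and $m=\lfloor T/M\rfloor$.

We define a ranking rule $\rho$ by induction on the length of the list. Given $\sigma$, let $u_i=\rho(a_i\mid\sigma_{<i},x_i)$. Give task $x_i$ type $a_i$, and present the tasks in order, task $x_i$ for $\lfloor u_i/2\rfloor m$ rounds. Then present a new task $x$ indefinitely.

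On $x$, the algorithm acts as a randomized single-task algorithm. Its internal randomness includes the earlier history, whose law does not depend on the rewards of $x$. Let $\rho(\cdot\mid\sigma,x)$ be the ranking given by Lemma 1.

By the definition of $D$, some $\sigma$ and $\pi\in\Pi$ have cost at least $D$ under this rule. Let $S=\{x_i:a_i=\pi(x_i)\}$. Since $\lfloor u/2\rfloor\ge(u-1)/2$,
$$
\sum_{i:\,x_i\in S}\lfloor u_i/2\rfloor\ge\lceil D/2\rceil\ge M.
$$
Take the instance built from $\sigma$, give each unlisted task $x$ type $\pi(x)$, and stop the sequence when $S$ has received $Mm\le T$ rounds. Lemma 1 applies to every task of $S$, including a truncated one. Using $m\ge T/(2M)$ and $M\ge\frac12\min\{T,D\}$, we get
$$
R(S,\pi)\ge\frac{M\sqrt m}{32}\ge\frac{\sqrt{MT/2}}{32}\ge\frac{\sqrt{T\min\{T,D\}}}{64}.
$$

For the second bound, repeat the argument with $D^\circ$. Every report now agrees with $\pi$, so $\pi$ is optimal in every task and the whole sequence has at most $T$ rounds. ∎

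### A.2 Proofs of Propositions 1, 2 and 3

*Proof of Proposition 1.* For the lower bounds, fix a ranking rule. On a task attaining $U$, report the last-ranked arm of $\bigcup_gg(x)$. This costs at least $U-1$. Alternatively, take $g$ attaining $L$ and report the last-ranked arm of $g(x)$ on every task. This costs at least $L-X$. Each of these lists agrees with a policy of the structure.

For the upper bound we use a product update in the style of Cesa-Bianchi et al. (2007). Start with weights $w(g)=1$. On task $x$, rank the arms by decreasing $q(a)=\sum_{g:\,a\in g(x)}w(g)$. If the reported arm $a$ has rank $u$, multiply $w(g)$ by $1+p_g-r_g$, where
$$
p_g=\frac{u\,\mathbf 1\{a\in g(x)\}}{2U},\qquad r_g=\frac{|g(x)|}{2U}.
$$
If $a\in g(x)$, then $q(a)>0$ and so $u\le U$. Thus $p_g,r_g\in[0,\frac12]$, and the weights stay positive. Their sum does not increase, because
$$
u\,q(a)\le\sum_{a'}q(a')=\sum_gw(g)|g(x)|.
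$$
Hence $w(g)\le G$ throughout. For $p,r\in[0,\frac12]$,
$$
\ln(1+p-r)\ge\ln(1+p)+\ln(1-r)\ge0.8p-1.4r .
$$
Summing over the list gives $0.8\sum_{i:\,a_i\in g(x_i)}u_i\le2U\ln G+1.4L$ for every $g$. This proves the bound. ∎

*Proof of Proposition 2.* For the upper bound, rank pairs by the rank of their first coordinate under an optimal rule for $\Pi$. If that rank is $u$, the pair costs at most $uH-1\le H(u-1)+H$.

For the lower bound, fix an optimal rule $\rho'$ for $\Pi\otimes H$. Fix any $\pi\in\Pi$ and report, on every task, the last-ranked pair with first coordinate $\pi(x)$. This shows that $D(\Pi\otimes H)\ge(H-1)X\ge HX/2$.

Next, build a rule on $\mathcal A$ by simulating $\rho'$. Order the arms by the position of their last-ranked pair. When an arm is reported, report that pair to $\rho'$. If the arm has rank $u$, the pair has rank at least $uH$, so it costs at least $H(u-1)$. Some list and some $\pi\in\Pi$ cost the simulated rule at least $D(\Pi)$. Taking $h_x$ from the reported pairs gives $D(\Pi\otimes H)\ge HD(\Pi)$. Averaging the two bounds finishes the proof. ∎

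*Proof of Proposition 3.* Let $H\ge8$ be a power of two, and set $G=d=H^2$, $X=H^3$ and $T=H^4/8$. The arms are $[G]\times[H]$. Identify $\mathcal X$ with the field of $X$ elements, and let $\phi:\mathcal X\to[H]$ have fibers of equal size. Let $\Pi$ consist of the maps $x\mapsto(g,\phi(P(x)))$, where $g\in[G]$ and $P$ is a polynomial of degree less than $d$.

To bound $D^\circ$, note that the first report costs less than $GH$ and reveals $g$. Afterwards, rank the $H$ arms of $g$ first, ordered by how many polynomials consistent with the list predict them. A report of rank at least two costs less than $H$ and removes at least half of these polynomials. Hence $D^\circ\le GH+Hd\log_2X=O(T^{3/4}\ln T)$.

Now fix an algorithm and present each task for $H/8$ consecutive rounds. Let arm $(g,h)$ pay $\mathbf 1\{h=z_{g,x}\}$ in task $x$. First take the $z_{g,x}$ independent and uniform in $[H]$. Given the earlier tasks and the algorithm's randomness, the arms tried before the first success in a task follow a fixed sequence. By a union bound, a success occurs with probability at most $\frac18$. The expected total reward is therefore at most $T/8$.

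Some $g$ has its arms pulled at most $T/G=d/8$ times in expectation. Replace its row by $z_{g,x}=\phi(P(x))$ with $P$ uniform. Any $d$ entries of this row are still independent and uniform. So every transcript with at most $d$ pulls of arms of $g$ keeps its probability. By Markov's inequality these transcripts have total probability at least $\frac78$.

The expected reward under the new law is thus at most $T/4$. In every instance drawn from that law, a policy in $\Pi$ earns $1$ in every round. Some such instance has regret at least $3T/4$. ∎

## Appendix B: Regret of RELAY

### B.1 Preliminaries

Fix an instance, a policy $\pi$ and a set $S$ with $n(S)\le T$. Write $n(x)=n(\{x\})$. Since $\ln K\le\Lambda$, we have $K^\alpha\le e^{1/16}$. Together with $\alpha\le\frac1{16}$, this gives
$$
\theta K^\alpha\le\tfrac54,\qquad\tfrac{13}{16}K^\alpha\le1-\alpha,\qquad\theta(1-\alpha)\le1-\tfrac\alpha2. \tag{2}
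$$

**Phase lengths.** The duels of phase $j$ fit within the phase, because their total length is at most
$$
\sum_\Delta\eta\Delta n_j\cdot\frac{256\lambda}{\Delta^2}=\frac{\varepsilon n_j}2\sum_\Delta\frac1\Delta\le n_j .
$$
Also $n_i\ge\theta^i/2\ge(\theta-1)\theta^i$. If task $x$ starts phase $j$, then
$$
n(x)\ge1+\sum_{i<j}n_i\ge\theta^j\ge n_j. \tag{3}
$$
Hence the phases started by $x$ satisfy $\sum_jn_j\le2n(x)$. For $x\in S$, every duel has $m\le T$, and every started phase has index $j\le\ln T/\ln\theta\le64\Lambda\ln T$.

**Independence.** Attach an independent random seed $\omega_{x,j}$ to each task and phase. It generates all draws and observations of that phase. It also generates all $m$ pairs of every duel that is started, including pairs that are never played. Let $\mathcal H_j$ be the $\sigma$-algebra generated by the seeds $\omega_{y,i}$ with $y\in\mathcal X$ and $i<j$. This filtration follows phase indices, not time.

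The task sequence and the phase lengths are fixed, so tasks complete phase $j$ in a deterministic order. Induction on $j$ then gives three facts.

- The incumbent and the ranking with which a task starts phase $j$ are $\mathcal H_j$-measurable.
- The course of phase $j$ of task $x$ is determined by $\mathcal H_j$ and $\omega_{x,j}$.
- The ranking that $x$ reads at the end of phase $j$ is determined by $\mathcal H_j$ and the seeds $\omega_{y,j}$ with $y\ne x$.

In particular, *given $\mathcal H_j$, the outcome of phase $j$ of a task is independent of its next ranking.*

### B.2 Analysis of the testing rule

Consider a duel in a task $x\in S$ with challenger $a$. Let $w$ be the incumbent's mean reward, and put $\overline W_k=\sum_{i\le k}(\mu(x,f_i)-w)$, where the $f_i$ are the challenger's decisions. Call the duel *accurate* if $|W_k-\overline W_k|<b$ for all $k\le m$. Note that $b=16\lambda/\Delta$.

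**Lemma 2.** *Given the challenger and the state at the start of the duel, the following hold.*

1. *The duel is inaccurate with probability at most $T^{-2}$.*
2. *If it is accurate and the challenger wins, the new incumbent has mean at least $w+3\Delta/8$.*
3. *If it is accurate, the sum of $w-\mu(x,f_i)$ over the challenger's decisions actually played is at most $96\lambda/\Delta$.*
4. *If $v(x,a)\ge w+\Delta$, the challenger wins with probability at least $\frac12$.*

*Proof.* The process $W_k-\overline W_k$ is a martingale whose increments lie conditionally in intervals of length two. The maximal Azuma–Hoeffding inequality bounds the probability of inaccuracy by $2e^{-b^2/(2m)}=2e^{-\lambda}\le T^{-2}$. This proves part 1.

An accurate win gives $\overline W_m>3b=3\Delta m/8$, which proves part 2.

If $f_k$ is played, then $W_{k-1}>-4b$. In an accurate duel this implies $-\overline W_k\le5b+1\le6b$, which proves part 3.

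For part 4, let $Q=\sum_{k\le m}(v(x,a)-\mu(x,f_k))_+$. By (1),
$$
\mathbb EQ\le\sqrt{Bm}\le\sqrt{128}\,\lambda/\Delta\le3b/4.
$$
By Markov's inequality and part 1, with probability at least $1-\frac14-T^{-2}\ge\frac12$ the duel is accurate and $Q\le3b$. On this event $W_k>k\Delta-4b$ for all $k\le m$. The challenger never loses early, and $W_m>4b$. ∎

### B.3 Analysis of one phase

Suppose that $x\in S$ starts phase $j$. Let $w_j$ be the mean of its incumbent at that time, and let $u_j$ be the rank of $\pi(x)$ in its ranking. Define its *deficit* by
$$
\gamma_j=v(x,\pi(x))-w_j
$$
if this number is at least $\varepsilon$ and all earlier duels of $x$ were accurate. Otherwise set $\gamma_j=0$. By Lemma 2(2), the sequence $\gamma_j$ is nonincreasing. Define
$$
Y_j=\eta\,\theta^j\gamma_j,\qquad Z_j=Y_j\,u_j^\alpha,\qquad I_j=\mathbf 1\{\pi(x)\text{ wins a duel in phase }j\}.
$$

**Lemma 3.** *If $x\in S$ starts phase $j+1$, then*
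$$
\mathbb E[Z_{j+1}\mid\mathcal H_j]\le\Big(1-\frac\alpha2\Big)Z_j+2\,\mathbb E\big[I_j(u_{j+1}-1)\mid\mathcal H_j\big]+5\cdot\mathbf 1\{\gamma_0>0\}.
$$

*Proof.* All probabilities and expectations in this proof are conditional on $\mathcal H_j$.

If $\gamma_j=0$, then $Z_{j+1}=0$. Otherwise $\gamma_0\ge\gamma_j\ge\varepsilon$. If moreover $Y_j<4$, then $Z_{j+1}\le\theta K^\alpha Y_j\le5$ by (2). It remains to treat the case $Y_j\ge4$.

Choose the accuracy $\Delta\in\{1,\frac12,\dots,\varepsilon\}$ with $\gamma_j/2<\Delta\le\gamma_j$. Since $\eta\Delta n_j\ge Y_j/4\ge1$, at least $Y_j/8$ duels of accuracy $\Delta$ are scheduled. Let $q$ be the probability that no challenger wins a duel of accuracy $\Delta$ or larger in this phase.

*Progress of the incumbent.* If such a win occurs, Lemma 2(2) and the definition of the deficit give $\gamma_{j+1}\le\gamma_j-3\Delta/8\le\frac{13}{16}\gamma_j$. Therefore
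$$
\mathbb E\gamma_{j+1}\le\Big(q+\frac{13}{16}(1-q)\Big)\gamma_j. \tag{4}
$$

*Probability of a report.* Each scheduled duel of accuracy $\Delta$ takes place with probability at least $q$. When it does, the incumbent still has mean $w_j$. The challenger is $\pi(x)$ with probability $1/(\Lambda u_j)$, and it then wins with probability at least $\frac12$ by Lemma 2(4). A phase has at most one win, so these winning events are disjoint. Hence
$$
\mathbb EI_j\ge\frac{Y_j}8\cdot\frac{q}{2\Lambda u_j}=\frac{\alpha\,qY_j}{u_j}. \tag{5}
$$

*The potential.* Let $\bar u=\mathbb Eu_{j+1}\le K$. By Appendix B.1, $u_{j+1}$ is independent of $(\gamma_{j+1},I_j)$. Jensen's inequality and (4) give
$$
\mathbb EZ_{j+1}\le\theta Y_j\Big(q\,\bar u^\alpha+(1-q)\frac{13}{16}\bar u^\alpha\Big).
$$
By concavity of $u\mapsto u^\alpha$ and by (2),
$$
\bar u^\alpha\le(1-\alpha)u_j^\alpha+\alpha K^\alpha\frac{\bar u}{u_j},
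\qquad
\frac{13}{16}\bar u^\alpha\le(1-\alpha)u_j^\alpha .
$$
Substituting these bounds, and then using (2), (5) and independence, we obtain
$$
\mathbb EZ_{j+1}\le\theta(1-\alpha)Z_j+\theta K^\alpha\,\frac{\alpha\,qY_j}{u_j}\,\bar u
\le\Big(1-\frac\alpha2\Big)Z_j+\frac54\,\mathbb E[I_ju_{j+1}].
$$
The lemma follows because $I_ju_{j+1}\le I_j(u_{j+1}-1)+1$. ∎

### B.4 Proof of Theorem 2

We now write $Z_j(x)$, $I_j(x)$ and so on to display the task. Let $S_j$ be the deterministic set of tasks in $S$ that start phase $j$. Put $z_j=\sum_{x\in S_j}\mathbb EZ_j(x)$ and $c=c_\rho(\pi)+X_0$.

If $x\in S_{j+1}$ and $I_j(x)=1$, then $(x,\pi(x))$ is a report in $\sigma_j$. Its rank given the preceding reports is exactly $u_{j+1}(x)$. Each task appears in $\sigma_j$ at most once. So, whatever the other tasks report,
$$
\sum_{x\in S_{j+1}}I_j(x)\big(u_{j+1}(x)-1\big)\le c_\rho(\pi).
$$
At most $X_0$ tasks of $S$ have $\gamma_0>0$. Summing Lemma 3 over $S_{j+1}\subseteq S_j$ gives $z_{j+1}\le(1-\alpha/2)z_j+5c$. Since $z_0\le\eta K^\alpha X_0\le c$, induction yields
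$$
\sum_{x\in S_j}\mathbb EY_j(x)\le z_j\le\frac{10c}\alpha=160\Lambda c\qquad\text{for all }j. \tag{6}
$$

It remains to convert (6) into regret. In every round in which an incumbent is played, replace $\mu(x_t,f_t)$ by the incumbent's mean. This does not change the expectation.

Task $x$ starts at most $n(x)$ duels. By Lemma 2(1), one of them is inaccurate with probability at most $n(x)/T^2$. Tasks with an inaccurate duel therefore contribute at most $\sum_{x\in S}n(x)^2/T^2\le1$ to $R(S,\pi)$.

Suppose that all duels of $x$ are accurate. Split the regret of a round in phase $j$ into two terms: $v(x,\pi(x))-w_j$, and $w_j$ minus the mean played.

- The first term is at most $\gamma_j+\varepsilon$.
- The second term is nonpositive whenever an incumbent is played, by Lemma 2(2).
- By Lemma 2(3), the sum of the second term over the challengers' rounds of the phase is at most
$$
\sum_\Delta\eta\Delta n_j\cdot\frac{96\lambda}\Delta=\frac3{16}(s+1)\,\varepsilon n_j .
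$$

Now use $n_j\gamma_j\le Y_j/\eta$ and $\sum_jn_j\le2n(x)$. Summing over tasks and phases gives
$$
R(S,\pi)\le1+\Big(1+\frac38(s+1)\Big)\varepsilon\,n(S)+\frac1\eta\sum_j\sum_{x\in S_j}\mathbb EY_j(x).
$$
By (3), at most $1+64\Lambda\ln T$ indices $j$ occur. Inserting (6) and $\eta=\varepsilon/(512\lambda)$ proves the theorem. ∎

### B.5 Proofs of the corollaries

**Tuning.** Suppose that $c_\rho(\pi)+X_0\le\bar D$ for a known $\bar D\ge1$. Let $\varepsilon_*=\Lambda\sqrt{\lambda\bar D/T}$. If $\varepsilon_*\ge1$, every algorithm satisfies $R(S,\pi)\le T\le\varepsilon_*T$. Otherwise choose $\varepsilon=2^{-s}\in[\varepsilon_*,2\varepsilon_*)$, so that $s\le\log_2T$, and apply Theorem 2. In both cases,
$$
R(S,\pi)\le C\ln K\,\ln T\,\sqrt{\lambda\bar DT}. \tag{7}
$$

*Proof of Corollary 1.* The lower bound is Theorem 1. For the upper bound, suppose that two policies of $\Pi$ differ on $d$ tasks. On each of these tasks, report whichever of their two arms is ranked later. Every report costs at least one, and one of the two policies agrees with at least $d/2$ reports. Hence $d\le2D(\Pi)$.

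If $D(\Pi)=0$, then $\Pi$ contains a single policy, and playing it gives zero regret. Otherwise take an optimal ranking rule and let $f_0$ be any policy in $\Pi$. Then $X_0\le2D(\Pi)$. Apply (7) with $\bar D=3D(\Pi)$ and $\lambda\le C\ln T$, and combine it with the trivial bound $T$. ∎

*Proof of Corollary 2.* The upper bound is (7) with $\bar D=D(\Pi)+X$.

For the converse, take $\mathcal F=\mathcal A\times[H]$ and let arm $a$ run MOSS on $\{a\}\times[H]$. On $H$ arms with rewards in $[0,1]$, MOSS has expected regret at most $49\sqrt{Hm}$ in $m$ rounds (Audibert and Bubeck, 2009). With $B=49^2H$ we therefore have $v(x,a)\ge\max_h\mu(x,(a,h))$. The regret against $\pi$ is thus at least the regret against any map $x\mapsto(\pi(x),h_x)$. Apply Theorem 1 to $\Pi\otimes H$ and use Proposition 2. ∎

*Proof of Corollary 3.* The hypothesis gives $U\ge2$ and $L\ge2X$. By Proposition 1,
$$
\tfrac14(U+L)\le D^\circ\le D\le3(U\ln G+L).
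$$
The lower bound follows from Theorem 1 and the upper bound from Corollary 1. ∎
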